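# SCORE: Subset Core Kernels of Optimal Size for Multiple Kernel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A core kernel replaces the base kernel matrices of a multiple kernel clustering (MKC) problem by small ones. Known guarantees for general kernels select on the order of $\varepsilon^{-2}$ data points to reach accuracy $\varepsilon$. We determine how many points are needed when the core kernel is a coreset, that is, a common weighted principal submatrix of the base kernels. For $m$ arbitrary kernels, $k$ clusters and small $\varepsilon$, preserving the spectral objectives of every kernel mixture up to $\varepsilon$ times its trace takes
$$\Theta\big(m\cdot\min\{(k/\varepsilon)^{4/3},\ k/\varepsilon^2\}\big)$$
points in the worst case. The constants are absolute, the construction is deterministic, and no eigengap is assumed. For fixed $m$ and kernels of rank above $k$, the same size is optimal for a multiplicative $1\pm\varepsilon$ guarantee on the loss. For fixed $m$, bounded traces and a constant eigengap, $O(1/\varepsilon)$ points recover the SimpleMKKM kernel weights within $\varepsilon$. This order is optimal for coresets and improves the earlier $O(\varepsilon^{-2}\log n)$.

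## 1. Introduction

MKC algorithms learn a weighted combination of base kernels together with a spectral embedding of the data (Huang et al., 2012; Liu et al., 2016; Liu, 2022). Each iteration decomposes an $n\times n$ matrix. To avoid this, Liang et al. (2023) learn the weights on a random subsample. Liang et al. (2025) introduce the core kernel, an analogue of the coreset, and build one from $O(\varepsilon^{-2}\log n)$ random anchors. Their analysis assumes bounded kernels, constant $m$ and $k$, and eigengaps for every mixture.

The number of anchors governs the cost of learning the weights and of extending the solution to all points. We ask how small it can be. The exponent 2 looks like the natural answer, since it appears both in random sampling and in deterministic spectral sparsification.

We show that the optimal exponent for the objective is $4/3$. Our results concern weighted subsets of the data.

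- **Objectives.** We find the worst-case size in $m$, $k$ and $\varepsilon$, up to absolute constants, for error relative to the trace (Theorem 3.2). For fixed $m$ and ranks above $k$, we also find it for multiplicative error (Theorem 3.3).
- **Spectra.** With $O(m\varepsilon^{-4/3})$ points, every eigenvalue of every mixture is preserved within $\varepsilon$ times the trace (Theorem 4.3). The exponent is optimal already for one bounded kernel (Theorem 5.2). To our knowledge this is new even for kernel PCA.
- **Kernel weights.** For fixed $m$, bounded traces and a constant eigengap, $O(1/\varepsilon)$ points suffice, and this order is necessary (Theorems 4.4 and 5.4). For fixed $m,k$ and kernels bounded above and below by positive constants, $\widetilde O(\varepsilon^{-2})$ points suffice for SimpleMKKM without any gap (Theorem 4.5).

The upper bounds combine a perturbation lemma with a sparsifier that controls two scales at once. The main lower bound uses a frame whose flat spectrum no small weighted subset can reproduce.

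## 2. Related Work

**Notation.** The norm $\|\cdot\|$ is spectral or Euclidean, and $\Delta$ is the probability simplex in $\mathbb R^m$. Eigenvalues are listed in decreasing order and padded with zeros. For $A\succeq0$, let
$$S_k(A)=\sum_{j\le k}\lambda_j(A),\qquad L_k(A)=\operatorname{tr}A-S_k(A).$$
A kernel function $\kappa_p$ gives the matrix $K_p=\frac1n[\kappa_p(x_i,x_j)]\succeq0$, assumed nonzero. We write $K_w=\sum_pw_pK_p$ for $w\ge0$. All projections are orthogonal.

### 2.1. Multiple Kernel Clustering

Kernel weights $\gamma\in\Delta$ define the mixture $w_p=\gamma_p^2$. Once the embedding is optimized out, MKKM (Huang et al., 2012) minimizes $L_k(K_w)$. SimpleMKKM, or SMKKM (Liu, 2022), minimizes $f(\gamma)=S_k(K_w)$. SMKKM-KWR (Li et al., 2023) adds $\xi\|\gamma-\gamma_0\|^2$ to $f$, where $\xi\ge0$ and $\gamma_0\in\Delta$.

Let $\Pi_w$ project onto the top $k$ eigenvectors of $K_w$, and put
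$$a_p(w)=\operatorname{tr}(K_p\Pi_w),\qquad M_{pq}=\operatorname{tr}(K_pK_q).$$
An iteration of MKKM-MR (Liu et al., 2016) minimizes over $\Delta$ the quadratic form with matrix $\operatorname{diag}(\operatorname{tr}K_p-a_p(w))+\xi M$, where $w$ is the current mixture.

### 2.2. Coresets and Spectral Approximation

Clustering coresets are weighted subsets that preserve the loss of every solution (Har-Peled & Mazumdar, 2004; Jiang et al., 2024). For the spectral loss of one kernel, Cohen et al. (2015) obtain size $O(k/\varepsilon^2)$, using the method of Batson et al. (2012).

Random principal submatrices of size $\widetilde O(\varepsilon^{-2})$ preserve the normalized eigenvalues of a bounded matrix (Bhattacharjee et al., 2024; Swartworth & Woodruff, 2025). The matching lower bound concerns algorithms that see only the submatrix. It does not cover a subset chosen after inspecting a kernel. The number of entries read is a separate question (Bhattacharjee et al., 2026).

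Faster rates are known under additional structure. Examples are low dimension (Karnin & Liberty, 2019), spectral decay (Carrell et al., 2025), and good approximation by a fixed function space (Cloninger et al., 2026). Our size bounds need none of these.

## 3. Subset Core Kernel and Its Application for Large-scale Extension

### 3.1. Definition of Subset Core Kernel

For $c\in\mathbb R^n_{\ge0}$, put $K^c=\operatorname{diag}(\sqrt c)\,K\operatorname{diag}(\sqrt c)$. The *size* of $c$ is its number $s$ of nonzero entries. Deleting the zero rows and columns leaves an $s\times s$ kernel matrix. A superscript $c$ marks any quantity computed from the matrices $K_p^c$.

**Definition 3.1.** The family $\{K_p^c\}$ is a *$(k,\varepsilon)$ subset core kernel* if, for every $w\ge0$,
$$|S_k(K_w^c)-S_k(K_w)|\le\varepsilon\operatorname{tr}K_w,\qquad |L_k(K_w^c)-L_k(K_w)|\le\varepsilon\operatorname{tr}K_w.\tag{1}$$
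It is *multiplicative* if (1) holds with $L_k(K_w)$ in place of $\operatorname{tr}K_w$.

**Theorem 3.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $m,k\ge1$, $0<\varepsilon\le\varepsilon_0$, and*
$$s_*=m\cdot\min\{(k/\varepsilon)^{4/3},\ k/\varepsilon^2\}.$$
*Any $m$ kernel matrices have a $(k,\varepsilon)$ subset core kernel of size $O(s_*)$, and some require size $\Omega(s_*)$. Both constants are absolute.*

**Theorem 3.3.** *Let $\varepsilon\le\varepsilon_0$, and suppose every $K_p$ has rank greater than $k$. Then there is a multiplicative $(k,\varepsilon)$ subset core kernel of size $O(\sqrt m\,s_*)$. The size is $O(s_*)$ if $k\varepsilon^2\le m^{-3}$ or $k\varepsilon^2\ge1$. The lower bound $\Omega(s_*)$ also holds for this class.*

**Remark.** For constant $m$ and $k$, both sizes are $\Theta(\varepsilon^{-4/3})$. When $m\ge2$, either inequality in (1) alone forces the lower bound (Theorem 5.3). The upper bounds are proved in Section B.4.

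### 3.2. Large-scale Extension for MKC Algorithms

Since the core consists of data points, extending its solution takes $O(nms)$ kernel evaluations.

**Algorithm 1: Extension from a subset core kernel**

1. Run an MKC algorithm on $\{K_p^c\}$ to obtain a mixture $w$.
2. Let $\widetilde H$ contain the top $k$ eigenvectors of $K_w^c$.
3. Take $H\in\mathbb R^{n\times k}$ with orthonormal columns whose span contains the columns of $K_w\operatorname{diag}(\sqrt c)\widetilde H$.
4. Cluster the rows of $H$.

**Theorem 3.4.** *Let $c$ be the output of Algorithm 2 below with $h=0$, $\beta_p=\operatorname{tr}K_p$ and accuracy $\varepsilon/k$. For every $w\ge0$, Step 3 gives*
$$\operatorname{tr}(H^\top K_wH)\ge S_k(K_w)-\varepsilon\operatorname{tr}K_w.$$

**Remark.** The embedding is nearly optimal for whichever mixture was learned, and no eigengap is needed. The proof is in Section B.3.

## 4. Construction Method and Theoretical Analysis

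### 4.1. Construction Idea

Reweighting the data changes the feature covariance from $G$ to $G+E$. The usual analysis bounds $\|E\|$ and applies Weyl's inequality. This cannot beat $s^{-1/2}$: with features $(e_0+e_i)/\sqrt2$ and $n\gg s$, the column of $E$ indexed by $0$ always has norm $\Omega(s^{-1/2})$.

Eigenvalues, however, react weakly to errors between widely separated parts of the spectrum (Mathias, 1998). The next lemma is a version of this principle that needs neither a gap nor an invariant subspace.

**Lemma 4.1.** *Let $G\succeq0$, let $E$ be symmetric, and let $P$ and $Q=I-P$ be projections. Suppose $\tau>0$, $0<\eta\le1/4$, and*
$$\|QGQ\|\le\tau,\qquad \pm E\preceq\eta(G+\tau I),\qquad \|PEP\|\le\eta\tau.$$
*Then $|\lambda_j(G+E)-\lambda_j(G)|\le7\eta\tau$ for all $j$. Every unit eigenvector $u$ of $G+E$ satisfies $|u^\top Eu|\le10\eta\tau$.*

**Remark.** For one kernel of trace 1, we can take $P$ of rank $1/\tau$. Making $PEP$ vanish costs $\tau^{-2}$ linear equations, while the middle condition costs about $1/(\tau\eta^2)$ points. Subject to $\eta\tau\approx\varepsilon$, the two costs balance at $\varepsilon^{-4/3}$. Since $P$ need not commute with $G$, one projection can serve all mixtures. The proof is in Section B.1.

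### 4.2. Discrepancy-based Core Kernel

**Lemma 4.2.** *There is an absolute constant $C$ with the following property. Let $V,Y$ have $n$ rows, with $\|V\|\le1$, $\|V\|_F^2\le D$, $D\ge1$ and $\|Y\|_F^2\le T$. Let $P_1,\dots,P_m$ be projections of rank at most $d$ with mutually orthogonal ranges. Fix $R$ homogeneous linear equations on diagonal $n\times n$ matrices. For every $s\ge C(R+D)$, there is $c\ge0$ of size at most $s$ such that $Z=\operatorname{diag}(c)-I$ satisfies the equations and*
$$\|V^\top ZV\|\lesssim\sqrt{D/s},\qquad \|Y^\top ZY\|_F\lesssim T/\sqrt s,\qquad \max_{p,q}\|P_pY^\top ZYP_q\|\lesssim T\sqrt d/s,$$
*with absolute constants.*

**Remark.** Sparsification by repeated partial coloring is due to Reis & Rothvoss (2020). We follow the deterministic walk of Lau et al. (2025), which builds on Allen-Zhu et al. (2015) and Pesenti & Vladu (2023), with a weighted barrier as in Cohen et al. (2016). For one block, the last rate is that of Karnin & Liberty (2019). We add a step that freezes singular vectors, which controls all $m^2$ blocks during the same walk with no logarithmic loss. The proof is in Section B.2.

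**Algorithm 2: Subset core kernel construction**

*Input:* $K_1,\dots,K_m$; an integer $h\ge0$; positive numbers $\beta_p\ge L_h(K_p)$; accuracy $\varepsilon\in(0,1)$.

1. Set $d=\lceil\varepsilon^{-2/3}\rceil$ and $\Phi=[(K_1/\beta_1)^{1/2},\dots,(K_m/\beta_m)^{1/2}]\in\mathbb R^{n\times mn}$.
2. View the eigenvectors of $K_p$ as vectors in the $p$-th block of $\mathbb R^{mn}$. Let $P_0$ project onto the first $h$ eigenvectors of all kernels. Let $P_p$ project onto the next $d$ eigenvectors of $K_p$, or as many as remain. Put $P=P_0+\dots+P_m$.
3. Set $V=\Phi(\Phi^\top\Phi+I/d)^{-1/2}$ and $Y=\Phi(I-P_0)$.
4. Apply Lemma 4.2 with the equations $P_0\Phi^\top Z\Phi P=0$ and $\operatorname{tr}(ZK_p)=0$ for all $p$. Use $s=C_1(md^2+m^2h(h+d))$, where $C_1$ is a large absolute constant.

### 4.3. Theoretical Analysis of the Construction

**Theorem 4.3.** *Algorithm 2 returns $c$ of size $O(m\varepsilon^{-4/3}+m^2h(h+\varepsilon^{-2/3}))$. It preserves each $\operatorname{tr}K_p$ exactly, and for all $j$ and $w\ge0$,*
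$$|\lambda_j(K_w^c)-\lambda_j(K_w)|\le\varepsilon\sum_pw_p\beta_p.$$
*In particular, $h=0$ and $\beta_p=\operatorname{tr}K_p$ give size $O(m\varepsilon^{-4/3})$ and error $\varepsilon\operatorname{tr}K_w$.*

**Remark.** The proof is in Section B.3. The algorithm is deterministic and uses polynomially many matrix decompositions and one-dimensional searches, in exact real arithmetic. It reads the full matrices.

If $\kappa_p(x,x)\le1$, one can first draw $N=\lceil10m^2/\varepsilon^2\rceil$ uniform samples. Their joint covariance error has expected squared Frobenius norm at most $m^2/N$. With probability $9/10$, the two stages then give eigenvalue error $2\varepsilon$ for all $w\in\Delta$, at a cost independent of $n$.

Other inputs to Lemma 4.2 give guarantees for the kernel weights.

**Theorem 4.4.** *Suppose $\operatorname{tr}K_p\le1$ and $\lambda_k(K_w)-\lambda_{k+1}(K_w)\ge g>0$ for all $w\in\Delta$. For $0<\varepsilon<1$, there is $c$ of size $O_{m,g}(1/\varepsilon)$ such that:*

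1. *The traces are preserved, and all $a_p(w)$ and $M_{pq}$ change by at most $\varepsilon$.*
2. *The minimizers of SMKKM and SMKKM-KWR change by at most $\varepsilon$ in Euclidean norm, for all $\xi$ and $\gamma_0$.*
3. *If $\xi M\succeq\mu I$ with $\mu>0$, the first $t$ iterates of MKKM-MR from a common start change by $O_{m,g,\xi,\mu,t}(\varepsilon)$.*

**Theorem 4.5.** *Suppose $\operatorname{tr}K_p\le1$ and $S_k(K_p)\ge\sigma>0$ for all $p$. For $0<\varepsilon\le1/2$, there is $c$ of size $O_{m,k,\sigma}(\varepsilon^{-2}\log^{2m}(1/\varepsilon))$ for which the SMKKM minimizer changes by at most $\varepsilon$.*

**Remark.** If $0<l\le\kappa_p\le1$, Theorem 4.5 applies with $\sigma=l$. For SMKKM, choosing the anchors therefore either halves the exponent of Liang et al. (2025) or removes their eigengap assumption. The proofs are in Sections B.5 and B.6.

## 5. Lower Bounds

**Lemma 5.1.** *There is $\alpha>0$ such that, for every sufficiently large $r$, there are $\binom r2$ vectors $y_e\in\mathbb R^r$ with $\sum_ey_ey_e^\top=I$ and $\|y_e\|^2\le4/r$ that have the following property. If $c$ has size at most $r^2/16$, then more than $\alpha r$ eigenvalues of $\sum_ec_ey_ey_e^\top$ differ from $1$ by more than $1/(8\sqrt r)$.*

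**Remark.** Sparsifier lower bounds such as that of Carlson et al. (2019) give one distorted direction. We need a constant fraction of all directions, and obtain it from the sign-pattern count of Alon et al. (1985).

**Theorem 5.2.** *For $\varepsilon\le\varepsilon_0$, there is a single kernel with values in $[1/5,1]$ for which every $c$ with $\max_j|\lambda_j(K^c)-\lambda_j(K)|\le\varepsilon$ has size $\Omega(\varepsilon^{-4/3})$.*

**Theorem 5.3.** *For $m,k\ge1$ and $\varepsilon\le\varepsilon_0$, there are $m$ kernels of rank greater than $k$ for which (1) forces size $\Omega(s_*)$. If $m\ge2$, each inequality in (1) alone forces this size on some family of $m$ kernels.*

**Theorem 5.4.** *Fix $k$. For every $s$, there are two kernels with values in $[1/4,1]$ such that every nonzero $c$ of size at most $s$ changes an SMKKM weight by at least $1/(16s)$. The first $k$ eigengaps of $K_w$, $w\in\Delta$, are bounded below by a positive constant depending only on $k$.*

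**Remark.** These bounds allow the subset and its weights to depend on all the data. They do not apply to core kernels made of arbitrary synthetic matrices. The factor $m$ in Theorem 5.3 uses kernels supported on different groups of points. The proofs are in Sections B.7–B.9.

## 6. Conclusion

We determined the worst-case size of coresets that preserve the spectral MKC objectives relative to the trace. For constant $m$ and $k$ it is $\Theta(\varepsilon^{-4/3})$. Under a constant eigengap, the optimal size for the SMKKM weights is $\Theta(1/\varepsilon)$. Three questions remain: the dependence on $m$ for unit-diagonal kernels, the factor $\sqrt m$ in Theorem 3.3, and the optimality of Theorem 4.5.

## A. Preliminaries of Proofs

### A.1. Feature-space Form

Let $\Phi=[K_1^{1/2},\dots,K_m^{1/2}]$, $G=\Phi^\top\Phi$ and $E=\Phi^\top Z\Phi$. Put
$$\Omega_w=\operatorname{diag}(\sqrt{w_1}I_n,\dots,\sqrt{w_m}I_n),\qquad G_w=\Omega_wG\Omega_w,\qquad E_w=\Omega_wE\Omega_w.$$
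The nonzero eigenvalues of $K_w$ and $K_w^c$ are those of $G_w$ and $G_w+E_w$, respectively.

Let $V=\Phi(G+\tau I)^{-1/2}$, so that $\|V\|\le1$. If $\|V^\top ZV\|\le\eta$ and $\sum_pw_p\le1$, then
$$\pm E_w\preceq\eta(G_w+\tau\Omega_w^2)\preceq\eta(G_w+\tau I).\tag{2}$$
If $L_h(K_p)\le1$ for all $p$, then $L_{mh}(G)\le\operatorname{tr}((I-P_0)G)\le m$. Hence
$$\|V\|_F^2=\sum_j\frac{\lambda_j(G)}{\lambda_j(G)+\tau}\le mh+m/\tau.\tag{3}$$

### A.2. Sign Patterns and Quadratic Growth

**Theorem A.1** (Warren, 1968). *A list of $N\ge\ell$ real polynomials of degree at most $2$ in $\ell$ variables takes at most $(8eN/\ell)^\ell$ sign patterns in $\{\pm1\}^N$.*

**Lemma A.2.** *Let $\gamma^*$ minimize $J(\gamma)=f(\gamma)+\xi\|\gamma-\gamma_0\|^2$ over $\Delta$, and suppose $f^*=f(\gamma^*)>0$. Then*
$$J(\gamma)\ge J(\gamma^*)+\tfrac12f^*\|\gamma-\gamma^*\|^2\qquad(\gamma\in\Delta).$$
*If $\xi=0$, there is $0\preceq X\preceq I$ with $\gamma_p^*\operatorname{tr}(K_pX)=f^*$ for every $p$.*

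*Proof.* We have $f(\gamma)=\max\sum_p\gamma_p^2\operatorname{tr}(K_pX)$ over $0\preceq X\preceq I$ with $\operatorname{tr}X=k$. The minimax theorem gives a saddle point $(\gamma^*,X)$. Put $b_p=\operatorname{tr}(K_pX)\ge0$. The quadratic $\sum_pb_p\gamma_p^2+\xi\|\gamma-\gamma_0\|^2$ lies below $J$, equals $J$ at $\gamma^*$, and is minimized over $\Delta$ there.

Its derivative in the direction $e_p-\gamma^*$ is nonnegative, which gives $b_p\gamma_p^*\ge f^*-2\xi$. Thus $b_p+\xi\ge f^*/2$, proving the first claim. If $\xi=0$, each $b_p\gamma_p^*$ is at least $f^*>0$, and their $\gamma^*$-weighted average is $f^*$. So all of them equal $f^*$. ∎

## B. Proofs of Theoretical Results

### B.1. Proof of Lemma 4.1

Put $\Gamma=G+\tau I$. Then $\|\Gamma^{-1/2}E\Gamma^{-1/2}\|\le\eta$ and $\|\Gamma^{1/2}Q\Gamma^{1/2}\|=\|Q\Gamma Q\|\le2\tau$. It follows that
$$\|\Gamma^{-1/2}EQ\Gamma^{1/2}\|\le2\eta\tau,\qquad\|QEQ\|\le2\eta\tau.$$
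Use $E=PEP+EQ+QE-QEQ$ and $\|u\|^2\le\|\Gamma^{1/2}u\|\|\Gamma^{-1/2}u\|$ to get
$$|u^\top Eu|\le7\eta\tau\,\|\Gamma^{1/2}u\|\,\|\Gamma^{-1/2}u\|.\tag{4}$$

Let $\delta=7\eta\tau/2\le\tau$ and $t=\lambda_j(\Gamma)$. By (4) and the AM–GM inequality, $\pm E\preceq\delta(\Gamma/t+t\Gamma^{-1})$. For $x\ge\tau$,
$$\delta\Big(\frac xt+\frac tx\Big)=2\delta+\delta\frac{(x-t)^2}{xt}\le2\delta+|x-t|.$$
On the span of the first $j$ eigenvectors of $\Gamma$, the Rayleigh quotient of $\Gamma+E$ is therefore at least $t-2\delta$. On the span of eigenvectors $j,j+1,\dots$, it is at most $t+2\delta$. The Courant–Fischer theorem gives the first claim.

Finally, $(1-\eta)\Gamma\preceq\Gamma+E\preceq(1+\eta)\Gamma$. So a unit eigenvector $u$ of $\Gamma+E$ has $(u^\top\Gamma u)(u^\top\Gamma^{-1}u)\le(1+\eta)/(1-\eta)\le5/3$. Now apply (4). ∎

### B.2. Proof of Lemma 4.2

We use one elementary fact twice.

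**Fact.** If a positive semidefinite quadratic form $\mathcal Q$ on $\mathbb R^N$ has $\sum_i\sqrt{\mathcal Q(e_i)}\le\Lambda$, then $\mathcal Q(y)\le100\Lambda^2\|y\|^2/N^2$ on a subspace of codimension at most $N/10$.

Indeed, its matrix satisfies $\operatorname{tr}\mathcal Q^{1/2}\le\sum_i\sqrt{\mathcal Q_{ii}}\le\Lambda$. So at most $N/10$ eigenvalues of $\mathcal Q^{1/2}$ exceed $10\Lambda/N$.

**Reduction to one round.** Add the equations $\operatorname{tr}(V^\top ZV)=\operatorname{tr}(Y^\top ZY)=0$, and start from $c=\mathbf1$. Suppose the current size is $N>s$. Let $v_i$ and $\psi_i$ be the surviving rows of $V$ and $Y$, multiplied by $\sqrt{c_i}$. We maintain
$$\sum_iv_iv_i^\top\preceq2I,\qquad\sum_i\|v_i\|^2\le D,\qquad\sum_i\|\psi_i\|^2\le T.$$
Write $A(x)=\sum_ix_iv_iv_i^\top$ and $F(x)=\sum_ix_i\psi_i\psi_i^\top$. We will find $x\in[-1,1]^N$, with at least $N/10$ coordinates equal to $\pm1$, such that $\operatorname{diag}(c_ix_i)$ satisfies the equations and
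$$\|A(x)\|\le804\sqrt{D/N},\qquad\|F(x)\|_F\le10T/\sqrt N,\qquad\|P_pF(x)P_q\|\le\theta:=50T\sqrt d/N.\tag{5}$$

After possibly negating $x$, the update $c_i\leftarrow c_i(1+x_i)$ removes at least $N/20$ points. Repeat until the size is at most $s$. The errors (5) sum geometrically to the stated bounds. For large $C$, the accumulated first error is at most 1, so the invariants persist.

We find $x$ by a walk from $0$. Each step moves along a unit vector $y$ that obeys the following restrictions.

**Frobenius error.** Apply the Fact to $\|F(y)\|_F^2$ with $\Lambda=T$, and intersect the resulting subspace with the equations. This gives a fixed subspace of codimension at most $N/10+R+2$. Staying in it and in the cube guarantees the second bound in (5).

**Block errors.** Call a singular value of a block $P_pF(x)P_q$ *saturated* if it equals $\theta$. The Frobenius bound allows at most $N/(25d)$ saturated values over all blocks. For each one, with left and right singular vectors $a,b$, require
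$$P_pF(y)b=0,\qquad a^\top F(y)P_q=0.$$
These are at most $2d$ equations per value, hence at most $N/10$ in total. Along $y$ the saturated singular pairs stay fixed. The walk can therefore move a positive distance before another value saturates. If $Y=0$, this restriction is omitted.

**Spectral error.** Let the $v_i$ lie in $\mathbb R^\nu$. Put $W_0=\sum_iv_iv_i^\top+I/\nu$, $W=W_0\oplus W_0$ and $\widehat A(x)=A(x)\oplus(-A(x))$. Then $\operatorname{tr}W\le4D$. Define
$$\Psi(x)=\min_{u>\|A(x)\|}\Big\{u+\frac1N\operatorname{tr}\big(W(uI-\widehat A(x))^{-1}\big)\Big\}.$$
We have $\|A(x)\|\le\Psi(x)$ and $\Psi(0)\le4\sqrt{D/N}$.

Let $B=B_+\oplus B_-$ be the inverse above at the minimizing $u$. Stationarity gives $\operatorname{tr}(WB^2)=N$. Hence $\|B\|\le\sqrt{\nu N}$ and, by Cauchy–Schwarz, $\operatorname{tr}(WB)\le2\sqrt{DN}$.

The form $\mathcal Q(y)=\|B^{1/2}\widehat A(y)BW^{1/2}\|_F^2$ has
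$$\mathcal Q(e_i)=\sum_\pm(v_i^\top B_\pm v_i)(v_i^\top B_\pm W_0B_\pm v_i).$$
Cauchy–Schwarz gives $(\sum_i\sqrt{\mathcal Q(e_i)})^2\le\operatorname{tr}(WB)\cdot2\operatorname{tr}(WB^2)\le4N\sqrt{DN}$. By the Fact, at most $N/10$ further equations ensure $\mathcal Q(y)\le400\sqrt{D/N}$. Also require $\operatorname{tr}(WB\widehat A(y)B)=0$.

For $0\le t\le t_0=1/(4\sqrt{\nu N})$, the bound $\|\widehat A(y)\|\le2$ implies $B^{-1}-t\widehat A(y)\succeq B^{-1}/2$. The resolvent identity then gives
$$(B^{-1}-t\widehat A(y))^{-1}\preceq B+tB\widehat A(y)B+2t^2B\widehat A(y)B\widehat A(y)B.$$
Consequently
$$\Psi(x+ty)\le\Psi(x)+800\sqrt{D/N}\;t^2/N.\tag{6}$$

**The walk.** Finally, require $y\perp x$, and $y_i=0$ whenever $|x_i|=1$. While fewer than $N/10$ coordinates equal $\pm1$, there are at most $0.4N+R+4<N$ equations. So a unit vector $y$ exists.

Move by $t_0$, stopping early if a new coordinate reaches $\pm1$ or a new singular value saturates. A step of length $t$ raises $\|x\|^2$ by $t^2$, so $\sum t^2\le N$. There are thus at most $16\nu N^2$ full steps and at most $N$ short ones. Summing (6) gives the first bound in (5). ∎

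### B.3. Proof of Theorems 4.3 and 3.4

Rescale each kernel so that $\beta_p=1$. By homogeneity, take $w\in\Delta$. Put $\tau=1/d$ and $\eta=1/(20\sqrt d)$, so that $\eta\tau\le\varepsilon/20$.

By (3), Lemma 4.2 applies with $D=m(h+d)$, $T=m$ and $R\le m^2h(h+d)+m$. Since $s\ge C_1md(h+d)$, a large $C_1$ gives (2) and $\|P_pEP_q\|\le\eta\tau$ for $p,q\ge1$. The equations give exact traces and $P_0EP=0$.

All these projections commute with $\Omega_w$. For a unit vector $u$,
$$|u^\top PE_wPu|\le\eta\tau\Big(\sum_{p\ge1}\sqrt{w_p}\,\|P_pu\|\Big)^2\le\eta\tau.$$
Let $B_p$ be $K_p$ with its first $h+d$ eigenvalues set to zero. Then $\|B_p\|\le\tau$, and so $\|QG_wQ\|=\|\sum_pw_pB_p\|\le\tau$ for $Q=I-P$. Lemma 4.1 now proves Theorem 4.3.

For Theorem 3.4, put $A=\Phi\Omega_w$. Let $(\tilde\lambda_j,\tilde h_j)$ range over those of the top $k$ eigenpairs of $K_w^c$ with $\tilde\lambda_j>0$. The vectors $u_j=A^\top\operatorname{diag}(\sqrt c)\tilde h_j/\sqrt{\tilde\lambda_j}$ are orthonormal eigenvectors of $G_w+E_w$. Each $Au_j$ lies in the range of $H$. Both parts of Lemma 4.1 give
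$$\|H^\top A\|_F^2\ge\sum_j\|Au_j\|^2\ge S_k(K_w^c)-10k\eta\tau\ge S_k(K_w)-17k\eta\tau.$$
At accuracy $\varepsilon/k$, the last error is at most $\varepsilon$. ∎

### B.4. Upper Bounds in Theorems 3.2 and 3.3

We first obtain size $O(mk/\varepsilon^2)$ by adapting the projection-cost argument of Cohen et al. (2015). Assume $k\le n$, since otherwise we can keep all points. Take positive $\beta_p\ge L_k(K_p)$, rescale to $\beta_p=1$, and define $P_0$ with $h=k$.

Apply Lemma 4.2 with $Y=0$ and with $V$ from Section A.1 at $\tau=1/k$. Impose exact traces and $\operatorname{tr}((I-P_0)E_w)=0$ for all $w$. These are $2m$ equations. By (3), size $O(mk/\eta^2)$ gives (2).

Let $w\in\Delta$, and let $\Pi$ be a rank-$k$ projection in feature space. Let $\Sigma$ project onto the sum of the ranges of $\Pi$ and $P_0$. Then
$$I-\Pi=(I-P_0)-(\Sigma-P_0)+(\Sigma-\Pi).$$
The projection $\Sigma-P_0$ has rank at most $k$ and lies below $I-P_0$. Also $\operatorname{tr}((I-P_0)G_w)\le1$ and $\operatorname{tr}(\Sigma\Omega_w^2)\le2k$. So (2) gives
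$$|\operatorname{tr}((I-\Pi)E_w)|\le2\eta+\eta\big(\operatorname{tr}((I-\Pi)G_w)+2\big).$$
Minimize over $\Pi$ and undo the scaling:
$$|L_k(K_w^c)-L_k(K_w)|\le\eta\Big(L_k(K_w)+4\sum_pw_p\beta_p\Big).\tag{7}$$

Since traces are exact, the errors in $S_k$ and $L_k$ have equal magnitude. For Theorem 3.2, take $\beta_p=\operatorname{tr}K_p$. Use either (7) with $\eta=\varepsilon/5$, or Theorem 4.3 with $h=0$ and accuracy $\varepsilon/k$.

For Theorem 3.3, take $\beta_p=L_k(K_p)>0$. Concavity and homogeneity of $L_k$ give $\sum_pw_p\beta_p\le L_k(K_w)$. Put $x=(k\varepsilon^2)^{1/3}$.

If $x\ge1$, then (7) gives size $O(s_*)$. If $x<1$, it gives $O(s_*/x)$, while Theorem 4.3 with $h=k$ and accuracy $\varepsilon/k$ gives $O((1+mx)s_*)$. The claims follow from $\min\{1/x,1+mx\}\le1+\sqrt m$. The lower bounds in both theorems follow from Theorem 5.3. ∎

### B.5. Proof of Theorem 4.4

Constants here may depend on $m$ and $g$. Note that $k\le1/g$.

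**Construction.** Take a large integer $d$ and put $\tau=1/d$. Write $K_p=A_p+B_p$, where $A_p$ carries the top $d$ eigenvalues, so $\|B_p\|\le\tau$. Let the columns of $U$ be an orthonormal basis of the sum of the ranges of the $A_p$. Apply Lemma 4.2 with $Y=\Phi$,
$$V=(m+1)^{-1/2}\big[U,(B_1/\tau)^{1/2},\dots,(B_m/\tau)^{1/2}\big],$$
and the equations
$$U^\top ZU=0,\qquad U^\top ZK_pU=0,\qquad\operatorname{tr}(ZK_p)=\operatorname{tr}(ZK_pK_q)=0.$$
Here $D=2d$, $T=m$ and $R=O(d^2)$. With size $O(d^2)$ we obtain $\|V^\top ZV\|\le\sqrt\tau$, and therefore
$$\|B_p^{1/2}ZU\|=O(\tau),\qquad\|B_p^c\|=O(\tau),\qquad\|E\|_F=O(\tau).$$
In particular, $M^c_{pq}-M_{pq}=\|K_p^{1/2}ZK_q^{1/2}\|_F^2=O(\tau^2)$.

**A common leading block.** The matrix $\widetilde U=\operatorname{diag}(\sqrt c)U$ has orthonormal columns, and its range contains that of every $A_p^c$. The equations imply $A_pZU=0$, so
$$\widetilde U^\top K_p^c\widetilde U-U^\top K_pU=U^\top ZB_pZU=O(\tau^2).$$
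Put $X_p=U^\top K_pU\oplus0$. In orthonormal bases extending $U$ and $\widetilde U$, respectively, both $K_p$ and $K_p^c$ have the form $X_p+N_p$. In each case $\|N_p\|=O(\tau)$, and the leading block of $N_p$ is $O(\tau^2)$.

For large $d$, Weyl's inequality shows that $X_w$ has $k$-th gap at least $g/2$. Its top-$k$ projection $\Pi^0$ is supported in the leading block. Take the circle whose diameter joins the midpoint of this gap to $2$. On it, $\mathcal R=(zI-X_w)^{-1}$ is block diagonal and bounded, and
$$(zI-X_w-N_w)^{-1}=\mathcal R+\mathcal RN_w\mathcal R+O(\tau^2).$$
Integrate around the circle. The top-$k$ projection $\Pi$ of $X_w+N_w$ then satisfies $\Pi-\Pi^0=O(\tau)$, with leading block $O(\tau^2)$. This difference has rank at most $2k$. Thus
$$\operatorname{tr}((X_p+N_p)\Pi)-\operatorname{tr}(X_p\Pi^0)=\operatorname{tr}(X_p(\Pi-\Pi^0))+\operatorname{tr}(N_p\Pi^0)+\operatorname{tr}(N_p(\Pi-\Pi^0))=O(\tau^2).$$
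This holds for both families, so $a_p^c(w)-a_p(w)=O(\tau^2)$ uniformly in $w$.

**Weights.** Both objectives are differentiable, with $\partial_pf=2\gamma_pa_p(w)$. Let $\gamma^*,\gamma^c$ minimize $J,J^c$. Lemma A.2, convexity of $J$ and optimality of $\gamma^c$ give
$$\tfrac12f^*\|\gamma^c-\gamma^*\|^2\le\langle\nabla J(\gamma^c)-\nabla J^c(\gamma^c),\gamma^c-\gamma^*\rangle\le O(\tau^2)\|\gamma^c-\gamma^*\|.$$
Since $f^*\ge g/m$, taking $d$ to be a large multiple of $\varepsilon^{-1/2}$ proves parts 1 and 2.

For part 3, let $\gamma,\gamma'$ minimize over $\Delta$ the forms with matrices $Q\succeq\mu I$ and $Q'$. Adding their optimality conditions gives $\|\gamma-\gamma'\|\le\|Q-Q'\|/\mu$. The contour formula shows that $a_p$ is Lipschitz in $\gamma$. Each iteration therefore multiplies the distance between the two runs by at most a constant and adds $O(\varepsilon)$. ∎

### B.6. Proof of Theorem 4.5

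Constants here may depend on $m,k,\sigma$. Keep $d,\tau,A_p,B_p$ from Section B.5, and put $\ell=\lceil3\log_2d\rceil$.

**Construction.** Let $\mathcal H$ be spanned by all $B_w^iz$ with $0\le i<\ell$, $w\in\mathbb R^m$, and $z$ in the range of some $A_p$. Expanding in monomials of $w$ gives $\dim\mathcal H\le md\ell^m$. Let $P$ project onto $\bigoplus_pK_p^{1/2}\mathcal H$. Lemma 4.2 gives $c$ of size $O(d^2\ell^{2m})$ with exact traces, $PEP=0$, and (2) for $\eta=\sqrt\tau$.

**Large eigenvalues.** Fix $w\ge0$ with $\sum_pw_p\le1$. Let $K_wz=\lambda z$, where $\|z\|=1$ and $\lambda\ge2\tau$. Iterating $z=A_wz/\lambda+B_wz/\lambda$ shows that $z-(B_w/\lambda)^\ell z\in\mathcal H$. So $z$ is within $d^{-3}$ of $\mathcal H$. The corresponding eigenvector $\Omega_w\Phi^\top z/\sqrt\lambda$ of $G_w$ is within $d^{-5/2}$ of the range of $P$.

Let $\Sigma$ project onto these eigenvectors of $G_w$, of which there are at most $d$. Then $\|(I-P)\Sigma\|\le\tau^2$. Since $PE_wP=0$ and $\|E_w\|\le1$, we get $\|\Sigma E_w\Sigma\|\le2\tau^2$.

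Put $\Gamma=G_w+\tau I$ and $t=\max\{\lambda_j(\Gamma),12\tau\}$. Take a unit vector $u$ in the span of eigenvectors $j,j+1,\dots$ of $\Gamma$, and split it as $x+y$ with $x=\Sigma u$. Then $x^\top\Gamma x\le t\|x\|^2$ and $y^\top\Gamma y\le3\tau\|y\|^2$. By (2),
$$2|x^\top E_wy|\le2\tau\sqrt{3t}\,\|x\|\|y\|\le6\tau^2\|x\|^2+\tfrac t2\|y\|^2.$$
Hence
$$u^\top(\Gamma+E_w)u\le(t+8\tau^2)\|x\|^2+(6\tau+t/2)\|y\|^2\le t+8\tau^2.$$
If $\lambda_j(\Gamma)\ge12\tau$, the first $j$ eigenvectors lie in the range of $\Sigma$, so $\lambda_j(\Gamma+E_w)\ge t-2\tau^2$. Together these give
$$\big|\max\{\lambda_j(K_w^c),11\tau\}-\max\{\lambda_j(K_w),11\tau\}\big|\le8\tau^2.\tag{8}$$

**Weights.** We have $f\ge\sigma/m^2$ on $\Delta$, and (8) gives $f^c\ge\sigma/(2m^2)$ for large $d$. By Lemma A.2, all coordinates of both minimizers are at least $\sigma/(2m^2)$.

Let $\rho=\|\gamma^c-\gamma^*\|$. Passing from one minimizer to the other multiplies each mixture weight, and hence each eigenvalue of either family, by a factor $e^{O(\rho)}$. So $\min\{\lambda_j,11\tau\}$ changes by $O(\tau\rho)$.

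Now write $\lambda=\max\{\lambda,11\tau\}+\min\{\lambda,11\tau\}-11\tau$. Lemma A.2 and (8) give
$$\tfrac12f^*\rho^2\le(f-f^c)(\gamma^c)-(f-f^c)(\gamma^*)=O(\tau^2+\tau\rho).$$
Thus $\rho=O(\tau)$. Take $d$ to be a large multiple of $1/\varepsilon$. ∎

### B.7. Proof of Lemma 5.1 and Theorem 5.2

**The frame.** The entries of an $r\times r$ matrix of rank at most $\alpha r$ are quadratic polynomials in $2r\lfloor\alpha r\rfloor$ variables. By Theorem A.1, such matrices have at most $(4e/\alpha)^{2\alpha r^2}$ strict sign patterns. Fix $\alpha$ so small that this is at most $e^{r^2/32}$. Zero entries need no separate count, since perturbing the factors makes them nonzero and keeps the other signs.

Let $A$ be a random symmetric sign matrix with zero diagonal, and put $N=\binom r2$. By Hoeffding's inequality, it agrees with a given pattern in at least $3N/4$ positions above the diagonal with probability at most $e^{-N/8}$. Also $\mathbb E\operatorname{tr}A^4\le2r^3$, so $\Pr(\|A\|>r/3)\le162/r$. For large $r$ we can therefore fix $A$ with $\|A\|\le r/3$ that has no such agreement with any matrix of rank at most $\alpha r$.

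For $a<b$, put $x_{ab}=e_a+A_{ab}e_b$. The matrix $L=\sum x_{ab}x_{ab}^\top=(r-1)I+A$ has spectrum in $[r/2,2r]$. Set $y_{ab}=L^{-1/2}x_{ab}$. These vectors satisfy the two stated normalizations.

Suppose $c$ has size at most $r^2/16$ and violates the conclusion. Split $I-\sum c_ey_ey_e^\top$ according to whether its eigenvalues exceed $1/(8\sqrt r)$ in magnitude. Conjugating by $L^{1/2}$ gives
$$L-\sum_ec_ex_ex_e^\top=X_1+X_2,\qquad\operatorname{rank}X_1\le\alpha r,\qquad\|X_2\|\le\sqrt r/4.$$
Since $\|X_2\|_F^2\le r^2/16$, at most $r^2/32$ entries of $X_2$ above the diagonal have magnitude at least 1. Outside the support of $c$, the left side has $(a,b)$ entry $A_{ab}$. So $X_1$ agrees in sign with $A$ in all but $3r^2/32\le N/4$ positions above the diagonal, a contradiction. ∎

**Proof of Theorem 5.2.** On the $N$ frame vectors, define
$$\kappa(e,e')=\tfrac15\big(3+\tfrac Nr\langle y_e,y_{e'}\rangle\big)\in[1/5,1].$$
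Then $K$ is $1/(5r)$ times the Gram matrix of the frame, plus a positive semidefinite matrix of rank one. By interlacing, $\lambda_j(K)=1/(5r)$ for $2\le j\le r$.

Take $r=\lfloor(40\varepsilon)^{-2/3}\rfloor$, and suppose $c$ preserves all eigenvalues within $\varepsilon$. Interlacing for $K^c$ puts eigenvalues $2,\dots,r-1$ of $\sum c_ey_ey_e^\top$ within $1/(8\sqrt r)$ of 1. For small $\varepsilon$ we have $\alpha r\ge2$, so Lemma 5.1 forces size greater than $r^2/16$. ∎

### B.8. Proof of Theorem 5.3

For a small absolute constant $c_1$, set
$$r=\big\lfloor c_1\min\{(k/\varepsilon)^{2/3},\varepsilon^{-2}\}\big\rfloor,\qquad b=\lceil2k/r\rceil,\qquad d=br,\qquad\delta=6\varepsilon d/k.$$
Since $2k\le d\le2k+r$, we have $\delta\sqrt r\le18\sqrt{c_1}$. Fix $c_1$ so that $3\delta<\alpha/(16\sqrt r)$. Then choose $\varepsilon_0\le1/8$ so that $r$ is large enough for Lemma 5.1.

Let $K$ be the Gram matrix of $b$ copies of the frame in mutually orthogonal subspaces. It is a projection of rank $d$. Let $\mu_1\ge\dots\ge\mu_d$ be the first $d$ eigenvalues of $K^c$, and put $\nu_j=\min\{\mu_j,3/2\}$.

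**Two inequalities force many points.** Suppose
$$\sum_{j\le k}\nu_j\le k+\delta k,\qquad\sum_{j>k}\mu_j\ge d-k-\delta k.\tag{9}$$
The first gives $\nu_k\le1+\delta$, so $\nu_j=\mu_j$ for $j\ge k$. The second gives $\nu_k\ge1-\delta$. Hence $|\nu_j-1|\le\nu_j-1+2\delta$ for $j\le k$, and $|\nu_j-1|\le1-\nu_j+2\delta$ for $j>k$. Summing yields $\sum_j|\nu_j-1|\le3\delta d$.

If $c$ used at most $br^2/32$ of these points, at least half of the copies would contain at most $r^2/16$ selected points. Lemma 5.1 would then give $\sum_j|\nu_j-1|\ge\alpha d/(16\sqrt r)$, a contradiction. So (9) forces more than
$$dr/32\ \ge\ \max\{r^2,2kr\}/32\ =\ \Omega\big(\min\{(k/\varepsilon)^{4/3},k/\varepsilon^2\}\big)$$
points. For $m=1$, the two inequalities in (1) imply (9) directly.

**The SMKKM objective alone.** Pair $K$ with $K'=zz^\top$, where $z_i=\sqrt{K_{ii}}$. Since $K'$ has rank one, $\operatorname{tr}K^c=S_k(K'^c)\ge d-\varepsilon d$. Together with $S_k(K^c)\le k+\varepsilon d$, this gives (9).

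**The MKKM objective alone.** Pair $K$ with the identity matrix $K'$ on $2k$ new points, extending both by zero. Both kernels have rank greater than $k$. The guarantee gives
$$L_k(K^c)\ge d-k-\varepsilon d,\qquad L_k(K'^c)\ge k-2\varepsilon k.$$
The first is the second half of (9). The second implies $\lambda_k(2K'^c)\ge3/2$. For positive semidefinite $X$ and $Y$,
$$L_k(X\oplus Y)\ge L_k(X)+L_k(Y)+\sum_{j\le k}\min\{\lambda_j(X),\lambda_k(Y)\}.$$
Indeed, if the top $k$ eigenvalues of $X\oplus Y$ include $i$ from $X$, then $\lambda_{i+1}(X),\dots,\lambda_k(X)$ and $i$ of the top $k$ eigenvalues of $Y$ are left over.

The mixture $K+2K'$ has loss $d+2k$ and trace at most $3d$. Its guarantee therefore gives
$$d+2k+3\varepsilon d\ge(d-k-\varepsilon d)+(2k-4\varepsilon k)+\sum_{j\le k}\nu_j.$$
This implies the first half of (9).

For $m\ge2$, place $\lfloor m/2\rfloor$ such pairs on disjoint sets of points, repeating one kernel if $m$ is odd. The required numbers of points add. ∎

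### B.9. Proof of Theorem 5.4

Take $n\ge2ks$ divisible by $k(k+1)$. Split the points into $k$ groups with proportions $\pi_a=2a/(k(k+1))$. Let $\kappa_1$ equal $1$ within groups and $1/2$ between groups, and put $K_2=\frac12(K_1+I/n)$.

The nonzero eigenvalues of $K_1$ are those of $\frac12(\operatorname{diag}(\pi)+\sqrt\pi\sqrt\pi^\top)$. They are positive, distinct by strict interlacing, and independent of $n$. This gives the claimed gaps for all mixtures.

Since $S_k(K_w)=w_1+\frac12(1+k/n)w_2$, the SMKKM minimizer has
$$\gamma_1^*/\gamma_2^*=\tfrac12(1+k/n)\le\tfrac12+\tfrac1{4s}.$$

Every positive semidefinite matrix of size at most $s$ is bounded above by $s$ times its diagonal part. Therefore $K_2^c\succeq\frac12(1+1/s)K_1^c$. The last claim of Lemma A.2, applied to the core, gives
$$\gamma_1^c/\gamma_2^c\ge\tfrac12+\tfrac1{2s}.$$
The function $x/(1+x)$ is increasing, with derivative at least $1/4$ on $[1/2,1]$. Hence $\gamma_1^c-\gamma_1^*\ge1/(16s)$. ∎
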